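# How Short Is a Short Horizon? An Integer Law for Robust Open-Loop Plans near Saddles and in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachable-set planners such as Robust-RRT apply to unstable systems, for which robust plans may exist only over a limited horizon. We determine this horizon for two classes of systems when the uncertainty is small.

The first class consists of smooth control-affine systems near a saddle with one unstable direction, inside a compact safe set that leaves room around the saddle. A bounded input acts on the unstable direction, a constant scalar parameter known to within $\varepsilon$ changes the instability rate, and disturbances have size $\eta$. We prove that the longest safe open-loop plan lasts
$$h^{-1}\log\big(1/(\varepsilon^k+\eta)\big)+O(1).$$
Here $h$ is the least sustainable expansion rate, and the integer $k$ is the highest order to which an admissible input can cancel the parameter. The formula holds whenever $1\le k<\infty$, except possibly at one input bound for each $k$. Without disturbances, $k$ is also a sharp threshold for particle methods: $k$ particles can look safe forever, while $k+1$ certify every plan up to a constant time margin.

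The second class consists of linear systems without disturbances, with any number of unstable modes and parameters and any compact safe set. For these we prove a first-order version of the law for all but countably many clearances.

## 1 Introduction

A robust motion plan must be safe for every realization of the uncertainty. Wu, Lew, Solovey, Schmerling and Pavone [1] search for such plans with Robust-RRT, a tree whose nodes are reachable sets. Their framework treats both *aleatoric* uncertainty, which varies in time, and *epistemic* uncertainty, which is an unknown constant. It also needs no invariant set, so it covers unstable systems that can be kept safe only briefly.

Their completeness theorem assumes that a robust plan exists. For an unstable system this raises two questions.

- *Duration:* How long can a robust plan last?
- *Comparison:* How large a disturbance is as harmful as a parameter error of size $\varepsilon$?

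If errors grow like $e^{\lambda t}$, the natural guess is a duration of $\lambda^{-1}\log(1/\varepsilon)$ for either kind of uncertainty. For a constant parameter, this guess can be wrong by an arbitrarily large integer factor. Take
$$\dot x=(1+\theta)x+u,\qquad |u|\le1,\quad |\theta|\le\varepsilon,\quad |x|\le2 .$$
As $\varepsilon\to0$, the longest safe duration divided by $\log(1/\varepsilon)$ tends to 1 if $0.627<|x_0|<1$. The limit jumps to 2 at $|x_0|=0.6266\ldots$, and then runs through $3,4,5,\dots$ as $x_0\to0$.

**Contributions.**

1. **An integer law.** For nonlinear systems with one unstable direction and one parameter (Assumptions 1 and 2), and a regular input bound (Section 4), we find the horizon up to an additive constant. A parameter error $\varepsilon$ is equivalent to a disturbance of size $\varepsilon^k$ (Theorem 1).
2. **Several modes and obstacles.** For unstable linear systems without disturbances, and all but countably many clearances, the horizon divided by $\log(1/\varepsilon)$ has a limit. It is infinite or equals $j/\lambda_i$, where $j$ is an integer and $\lambda_i$ is the real part of an unstable eigenvalue (Theorem 2).
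3. **Consequences for planners.** In the setting of Theorem 1 with $\eta=0$, exactly $k+1$ particles are needed to certify plans up to a constant time margin (Theorem 3). In the scalar example every positive integer $k$ occurs, and a planner that forgets the parameter between short edges loses a factor $k$ of the horizon (Propositions 1 and 2).

**Organization.** Section 2 discusses earlier work and Section 3 states the problem. Section 4 defines $h$ and $k$, and Section 5 proves the law. Sections 6 and 7 give consequences and examples. The remaining proofs are in the appendices.

## 2 Related Work

**Longest open-loop operation.** The closest problem is that of Chakraborty and Hammer [2, 3], who maximize the time an uncertain linear system can run without feedback before exceeding an error bound. They prove that optimal inputs exist and study their bang-bang structure and approximation. We know of no earlier asymptotic formula for the optimal time, even in the scalar case.

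**Cancelling parameter sensitivity.** Making Taylor coefficients in an unknown parameter vanish is an established idea. It underlies input shaping [4], composite pulses [5] and ensemble steering of robots [6], where higher orders are bought with longer maneuvers. Our plans use this idea. For an unstable system with bounded inputs, extra time need not buy another order. We show that the attainable order determines the horizon of *all* plans, including those tuned to $\varepsilon$. In the scalar example, finding that order is a classical moment problem [7].

**Hyperbolic control systems.** The fixed-point and cone arguments in Lemmas 1 and 2 are standard in the theory of exponential dichotomies [8]. Da Silva and Kawan [9] express the invariance entropy of a hyperbolic control set as a least unstable growth rate, and our $h$ is a quantity of the same form. They also join regular trajectories to slowly expanding ones. Lemma 6 does this while preserving $k$ cancellation conditions.

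**Sampling-based reachability.** The implementation in [1] approximates reachable sets by particles, and finite-sample guarantees for a fixed reachability map appear in [10]. Liu et al. [11] show that, over Lipschitz systems, the worst-case sample size for recovering a reachable set is exponential in the horizon. Theorem 3 concerns a narrower class. There it gives an exact particle count that is valid for all controls at once.

## 3 Problem Formulation

Consider
$$\dot x_t=f(x_t,u_t,\theta)+w_t,\qquad t\ge0,\tag{1}$$
with a known initial state $x_0\in\mathbb R^n$. The map $f$ is $C^\infty$ and affine in $u\in\mathbb R^m$. The parameter $\theta\in[-\varepsilon,\varepsilon]$ is constant, and the disturbance is measurable with $\|w_t\|\le\eta$.

Let $\mathcal U_r$ be the set of measurable controls with $|u_t|\le r$. Let $X_t^u$ be the set of states reached at time $t$ under $u$, over all $\theta$ and $w$. The safe set $Q\subset\mathbb R^n$, the complement of the obstacles, is compact. A state has *clearance* $\delta$ if its distance to $\mathbb R^n\setminus Q$ is at least $\delta$.

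*Robust Horizon Problem.* For small $\varepsilon$ and $\eta$, determine
$$T(\varepsilon,\eta)=\sup\{t:\ \text{some }u\in\mathcal U_r\text{ has }X^u_s\subseteq Q\text{ for all }s\le t\}.$$

Surviving for a given time is an instance of the planning problem of [1]: add a clock to the state and put the goal on the clock. As there, $f$ may include a fixed feedback law, provided the closed loop satisfies our assumptions.

Constants $c,C>0$ and $O(\cdot)$ terms may depend on $f$, $x_0$, $Q$ and $r$. They do not depend on $u$, $t$, $\varepsilon$ or $\eta$.

## 4 Expansion Rate and Cancellation Order

Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$ and $\|x\|=\max(|y|,|z|)$, where $|\cdot|$ is the Euclidean norm. Matrices carry the induced norm.

**Assumption 1 (One unstable direction).** We have $f=Ax+g(x,u,\theta)$, where $A=\operatorname{diag}(\lambda,S)$, $z^\top Sz\le-\nu|z|^2$ and $0<\nu\le\lambda$. For some $\bar\theta>0$,
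$$\|\partial_xg\|\le\nu/4\qquad\text{for all }x\in\mathbb R^n,\ |u|\le r,\ |\theta|\le\bar\theta .$$
For some $\delta>0$, the set $Q$ contains the ball $\|x\|\le R+3\delta$, where
$$R=\tfrac43\Big(|z_0|+\nu^{-1}\max_{|u|\le r,\,|\theta|\le\bar\theta}\|g(0,u,\theta)\|\Big).$$

Lemmas 1–6 all use this assumption. Lemmas 1–3 are proved in Appendix A. The first says that, for each realization, exactly one initial value of $y$ avoids divergence.

**Lemma 1 (The bounded solution).** *For $u\in\mathcal U_r$, $|\theta|\le\bar\theta$ and $\|w\|_\infty\le1$, equation (1) has a unique bounded solution $\bar x=\bar x^{u,\theta,w}$ on $[0,\infty)$ with $\bar z_0=z_0$. It satisfies*
$$\|\bar x\|_\infty\le R+4\|w\|_\infty/(3\nu).$$
*It is smooth in $(u,\theta,w)$ for the supremum norms, and its derivatives of each order are uniformly bounded.*

*Define the* **miss** *$\Phi(u,\theta,w)=y_0-\bar y_0$. For the constant disturbance $w=(\eta,0)$,*
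$$|\Phi(u,\theta,w)-\Phi(u,\theta,0)|\ge2\eta/(3\lambda).\tag{2}$$

We omit $w$ from the notation when it is zero. Put $\mu=3\nu/4$ and $\mathcal K=\{(y,z):|z|\le|y|\}$.

**Lemma 2 (Cones and rates).** *Let $M,M'$ be measurable matrix functions on $[0,\infty)$ with norms at most $\nu/4$, and let $\dot d=(A+M')d$.*

*(a) The cone $\mathcal K$ is forward invariant. The norm $\|d\|$ grows at exponential rate at least $\mu$ inside $\mathcal K$ and decays at rate at least $\mu$ outside it.*

*(b) There is a unique pair consisting of a row vector $p_M(t)=(1,\ell_t)$ with $|\ell_t|\le1/2$ and a scalar function $\alpha_M$ such that*
$$\dot p_M+p_M(A+M)=\alpha_Mp_M.$$
*Moreover $\lambda/2\le\alpha_M\le3\lambda/2$. The pair commutes with time shifts of $M$ and is smooth in $M\in L^\infty$, with bounded derivatives.*

*(c) If $0\ne d_0\in\mathcal K$, then*
$$\Big|\log\frac{\|d_t\|}{\|d_0\|}-\int_0^t\alpha_M\Big|\le\log3+3\int_0^t\|M'-M\| .$$

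Apply (b) to the linearization $M_{u,\theta}(t)=\partial_xg(\bar x^{u,\theta}_t,u_t,\theta)$, and call the resulting rate $\alpha_{u,\theta}$. The *accumulated expansion* of $u$ is
$$a_u(t)=\int_0^t\alpha_{u,0}(s)\,ds .$$

**Lemma 3 (Least expansion rate).** *If $u,v\in\mathcal U_r$ and $u(s+\cdot)=v$ on $[0,t]$, then*
$$a_u(s+t)-a_u(s)=a_v(t)+O(1).\tag{3}$$
*There is $h\in[\lambda/2,3\lambda/2]$ such that $\inf_{u\in\mathcal U_r}a_u(t)=ht+O(1)$.*

Collect the first $j$ Taylor coefficients of the miss in
$$J_j(u)=\big(\partial_\theta^i\Phi(u,0)/i!\big)_{0\le i<j}.$$
The **cancellation order** is
$$k(r)=\sup\{j\ge0:\ J_j(u)=0\text{ for some }u\in\mathcal U_r\}.$$
It is nondecreasing in $r$. We call $r$ **regular** if $1\le k(r)<\infty$ and $k(r')=k(r)$ for some $r'<r$. Among the bounds with a given finite positive order, only the smallest can fail to be regular.

## 5 The Robust Horizon Obeys an Integer Law

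The upper bound on $T$ needs only Assumption 1. To construct matching plans we need one more condition.

**Assumption 2 (Nondegeneracy).**

(i) The input field $b=\partial g/\partial u_1$ satisfies $b_y\ne0$ and $|b_z|\le|b_y|$ on $Q\times[-\bar\theta,\bar\theta]$.

(ii) There is $c>0$ such that $\partial_\theta\alpha_{u,\theta}(t)|_{\theta=0}\ge c$ for all $u\in\mathcal U_r$ and almost every $t$.

Thus one input acts on the unstable direction, and the parameter changes the instability rate. Appendix C verifies both assumptions at small scales near any saddle equilibrium whose single unstable eigenvalue is controllable and has nonzero derivative in $\theta$.

The next lemma reduces safety to a comparison between the miss and the accumulated expansion.

**Lemma 4 (Exit criterion).** *There is $C_0$ such that the following holds for small $\varepsilon,\eta$, every $u\in\mathcal U_r$, every realization $(\theta,w)$, and every $t$ with $(\varepsilon+\eta)t\le1$.*

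*(a) If the trajectory stays in $Q$ on $[0,t]$, then $|\Phi(u,\theta,w)|e^{a_u(t)}\le C_0$.*

*(b) If $|\Phi(u,\theta,w)|e^{a_u(t)}\le1/C_0$, then the trajectory has clearance $\delta$ on $[0,t]$.*

*Proof.* Take $\eta$ small enough that $\|\bar x\|_\infty\le R+\delta$. The difference $d=x-\bar x$ starts at $(\Phi,0)\in\mathcal K$ and solves $\dot d=(A+M')d$, where
$$M'=\int_0^1\partial_xg(\bar x+sd,u,\theta)\,ds .$$
Suppose that $x$ stays in $Q$ on $[0,t]$. Lemma 1 gives $\|M'-M_{u,0}\|\le C(\|d\|+\varepsilon+\eta)$. Lemma 2(a) gives
$$\int_0^t\|d\|\le\|d_t\|/\mu\le\operatorname{diam}(Q)/\mu .$$
Lemma 2(c) therefore yields
$$C^{-1}|\Phi|e^{a_u(t)}\le\|d_t\|\le C|\Phi|e^{a_u(t)}.\tag{4}$$
The left inequality proves (a).

For (b), take $C_0>C/\delta$ with $C\ge1$, so that $\|d_0\|<\delta$. The trajectory remains in $Q$ until $\|d\|$ first reaches $\delta$. Since $a_u$ increases, the right inequality in (4) shows that this cannot happen by time $t$. ∎

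**Lemma 5 (No control does better than order $k$).** *Let $k=k(r)<\infty$. Then $|J_{k+1}(u)|\ge c$ on $\mathcal U_r$. Given distinct $\xi_0,\dots,\xi_k\in[-1,1]$, there is $c'>0$ such that, for small $\varepsilon>0$ and all $u\in\mathcal U_r$,*
$$\max_i|\Phi(u,\varepsilon\xi_i)|\ \ge\ c'\max\Big(\varepsilon^k,\ \max_{|\theta|\le\varepsilon}|\Phi(u,\theta)|\Big).\tag{5}$$

*Proof.* Let $u^l\to u$ weak-$*$ in $\mathcal U_r$, and fix $\theta$. The solutions $\bar x^{u^l,\theta}$ are uniformly bounded and uniformly Lipschitz. Since $f$ is affine in $u$, every locally uniform limit of a subsequence is a bounded solution for $u$. By uniqueness, $\Phi(u^l,\theta)\to\Phi(u,\theta)$.

The uniform derivative bounds and the Arzelà–Ascoli theorem upgrade this to convergence of all $\theta$-derivatives. So $J_{k+1}$ is continuous on the weak-$*$ compact metrizable set $\mathcal U_r$. It has no zero there, which proves the first claim.

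For $|\xi|\le1$, Taylor's formula gives $\Phi(u,\varepsilon\xi)=P(\xi)+O(\varepsilon^{k+1})$. Here $\deg P\le k$, and the coefficient norm satisfies $\|P\|\ge c\varepsilon^k$. The remainder is thus $O(\varepsilon\|P\|)$. Both $\max_i|P(\xi_i)|$ and $\max_{[-1,1]}|P|$ are norms on polynomials of degree at most $k$. Equivalence of norms gives (5). ∎

An optimal plan must cancel to order $k$ and also expand at the least rate. The next lemma shows that these demands are compatible.

**Lemma 6 (Cancellation with any continuation).** *Suppose that Assumption 2 holds and $r$ is regular, and let $k=k(r)$.*

*(a) There is $t_1$ such that, for every $v\in\mathcal U_r$, some $u\in\mathcal U_r$ satisfies $u(t_1+\cdot)=v$ and $J_k(u)=0$.*

*(b) For small $\varepsilon$ and any distinct $\theta_1,\dots,\theta_k\in[-\varepsilon,\varepsilon]$, some $u\in\mathcal U_r$ satisfies $\Phi(u,\theta_i)=0$ for all $i$.*

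*Proof.* Choose $r'<r$ and $u^*\in\mathcal U_{r'}$ with $J_k(u^*)=0$.

**Step 1: The derivative of $J_k$ at $u^*$ is onto.** Perturb the first input in a bounded direction $\omega$. With $M=M_{u^*,\theta}$, the variation $D$ of $\bar x$ is bounded and satisfies
$$\dot D=(A+M)D+b\,\omega,\qquad D_z(0)=0.$$
By Lemma 2(b), the derivative of $e^{-\int_0^t\alpha_M}p_MD$ is $q\omega$, where
$$q(t,\theta)=e^{-\int_0^t\alpha_M}\,p_M(t)\,b(\bar x_t,\theta).$$
Integrating over $[0,\infty)$ shows that the variation of $\Phi$ is
$$-D_y(0)=\int_0^\infty q(t,\theta)\,\omega_t\,dt .$$

Assumption 2(i) gives $|p_Mb|\ge|b_y|/2\ge c$. Hence $q=\pm e^{-\psi}$, where $\psi=\int_0^t\alpha_M-\log|p_Mb|$. Every $\theta$-derivative of $\psi$ is $O(1+t)$, and Assumption 2(ii) gives $\partial_\theta\psi(t,0)\ge ct-C$. So for $j\ge1$,
$$q_j(t):=\partial_\theta^jq(t,0)=q(t,0)\Big[(-\partial_\theta\psi(t,0))^j+O\big((1+t)^{j-1}\big)\Big].$$
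Put $q_0=q(\cdot,0)$. Then $|q_j/q_0|$ grows exactly like $t^j$, so $q_0,\dots,q_{k-1}$ are linearly independent.

All $\theta$-derivatives of $q$ decay exponentially in $t$. We may therefore differentiate under the integral, and the Gram matrix of $q_0,\dots,q_{k-1}$ on $[0,t_0]$ is invertible for some $t_0$. For $\beta\in\mathbb R^k$, let $u^\beta$ be $u^*$ with $\sum_j\beta_jq_j\mathbf 1_{[0,t_0]}$ added to its first input. Then $F(\beta)=J_k(u^\beta)$ vanishes at $0$ and has an invertible derivative $L$ there.

**Step 2: The zero persists.** Choose $\beta_*>0$ so that $|\beta|\le\beta_*$ implies $u^\beta\in\mathcal U_r$ and $|L^{-1}F(\beta)-\beta|\le\beta_*/2$. Let $\tilde F$ be continuous, with $|L^{-1}(\tilde F-F)|\le\beta_*/2$ on this ball. Then $\beta\mapsto\beta-L^{-1}\tilde F(\beta)$ maps the ball into itself. By Brouwer's theorem, $\tilde F$ has a zero.

**Step 3: Proof of (a).** Let $\tilde u^\beta$ follow $u^\beta$ until $t_1\ge t_0$ and then follow $v$. The difference of the two bounded solutions starts in $\mathcal K$ and has norm at most $2R$ at time $t_1$. By Lemma 2(a),
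$$|\Phi(\tilde u^\beta,\theta)-\Phi(u^\beta,\theta)|\le2Re^{-\mu t_1}\qquad(|\theta|\le\bar\theta).$$
The $k$th derivatives in $\theta$ are uniformly bounded. By interpolation, $J_k(\tilde u^\beta)-F(\beta)\to0$ as $t_1\to\infty$, uniformly in $\beta$ and $v$. Apply Step 2.

**Step 4: Proof of (b).** Let $\tilde F(\beta)$ list the divided differences of $\Phi(u^\beta,\cdot)$ on $(\theta_1)$, $(\theta_1,\theta_2)$, …, $(\theta_1,\dots,\theta_k)$. The mean value theorem for divided differences gives $\tilde F=F+O(\varepsilon)$. Step 2 provides a zero, at which all $k$ values of the miss vanish. ∎

**Theorem 1 (Integer law).** *Suppose that Assumptions 1 and 2 hold and $r$ is regular, and let $k=k(r)$. For all sufficiently small $\varepsilon,\eta\ge0$, not both zero,*
$$T(\varepsilon,\eta)=\frac1h\log\frac1{\varepsilon^k+\eta}+O(1).$$
*The lower bound is attained by piecewise-constant plans with clearance $\delta/2$.*

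*Proof.* Put $\sigma=\varepsilon^k+\eta$ and $t^*=h^{-1}\log(1/\sigma)$. Since $\varepsilon\le\sigma^{1/k}$ and $\eta\le\sigma$, we have $(\varepsilon+\eta)t^*\to0$. So Lemma 4 applies up to time $t^*$ plus any fixed constant.

**Step 1: Upper bound.** By (2) and (5), every $u\in\mathcal U_r$ has a realization with $|\Phi|\ge c\sigma$. Suppose that $u$ is safe until $t=t^*+C_1$. Lemmas 3 and 4(a) give
$$C_0\ge c\sigma e^{ht-C}=ce^{hC_1-C}.$$
This fails for a large constant $C_1$.

**Step 2: Lower bound.** Let $t=t^*-C_2$, which exceeds $t_1$ for small $\sigma$. By Lemma 3, choose $v$ with $a_v(t-t_1)\le h(t-t_1)+C$. Take $u$ from Lemma 6(a). By (3), $a_u(t)\le ht+C$.

Since $J_k(u)=0$, Lemma 1 gives $|\Phi|\le C\sigma$ for every realization. Therefore
$$|\Phi|e^{a_u(t)}\le Ce^{-hC_2}\le1/C_0$$
for a large constant $C_2$. By Lemma 4(b), the plan has clearance $\delta$ on $[0,t]$.

Finally, approximate $u$ in $L^1(0,t)$ by step functions bounded by $r$. By Grönwall's inequality, the trajectories converge uniformly in time and over all realizations. A close enough approximation has clearance $\delta/2$. ∎

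The extreme orders also follow from Lemma 4. If $k(r)=0$, the nominal miss is bounded away from zero, so $T$ is bounded. If $k(r)=\infty$, then for every $j$ some control has miss $O(\varepsilon^j)$, so $T(\varepsilon,0)/\log(1/\varepsilon)\to\infty$.

**Extension to several modes, parameters and obstacles.** We now drop Assumptions 1 and 2 and consider
$$\dot x=A(\theta)x+B(\theta)u,\qquad x(0)=x_0(\theta),\qquad\theta\in\varepsilon\Theta.\tag{6}$$
The data are smooth in the vector $\theta$. The set $\Theta$ is compact with nonempty interior, and $u$ takes values in a nonempty compact convex set. The safe set $Q$ is any compact set. Let $Q_\delta$ be its points of clearance $\delta$, and let $T_\delta(\varepsilon)$ be the robust horizon for $Q_\delta$, taken to be $0$ if no plan exists.

Let $\lambda_1,\lambda_2,\dots$ be the distinct positive real parts of eigenvalues of $A(0)$, and suppose that there is at least one. Let $\Pi_i(\theta)$ be the spectral projector of $A(\theta)$ that continues the eigenvalues with real part $\lambda_i$. Each group has its own miss,
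$$\Phi_i(u,\theta)=\Pi_i(\theta)x_0(\theta)+\int_0^\infty e^{-sA(\theta)}\Pi_i(\theta)B(\theta)u_s\,ds .$$
Let $k_i(u)\in\{0,1,\dots,\infty\}$ be its order of vanishing at $\theta=0$, and set
$$\kappa(\delta)=\sup_u\ \min_i\ k_i(u)/\lambda_i .$$
The supremum runs over controls whose trajectory for $\theta=0$ stays in $Q_\delta$ forever. It is $0$ if there is no such control.

**Theorem 2 (Linear systems).** *For system (6) and all but countably many $\delta>0$,*
$$\lim_{\varepsilon\to0}\frac{T_\delta(\varepsilon)}{\log(1/\varepsilon)}=\kappa(\delta)\ \in\ \{\infty\}\cup\bigcup_i\{j/\lambda_i:\ j=0,1,2,\dots\}.$$

The proof is in Appendix B.

## 6 Insights and Practical Considerations

Throughout this section the hypotheses of Theorem 1 hold, $\eta=0$, and $t^*=(k/h)\log(1/\varepsilon)$.

**The order fixes the number of particles.** RandUP-RRT [1] assigns a parameter value to each particle and checks the resulting trajectories. The control is chosen after these values, so a certificate has to hold for every control.

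**Theorem 3 (Particle threshold).** *Under the hypotheses of Theorem 1 with $\eta=0$, the following hold.*

*(a) For small $\varepsilon$ and any set of at most $k$ particles in $[-\varepsilon,\varepsilon]$, some $u\in\mathcal U_r$ keeps the convex hull of their states at clearance $3\delta$ forever.*

*(b) Fix distinct $\xi_0,\dots,\xi_k\in[-1,1]$. There is $C$, depending also on these points, such that for small $\varepsilon$ the following holds. Any $u\in\mathcal U_r$ that keeps the particles $\varepsilon\xi_i$ in $Q$ on $[0,t]$, with $t\ge C$, keeps every $\theta\in[-\varepsilon,\varepsilon]$ at clearance $\delta$ on $[0,t-C]$.*

*Proof.* (a) Add particles until there are $k$ distinct ones, and apply Lemma 6(b). Each particle then follows its bounded solution, which lies in the ball of radius $R$.

(b) By (5), some particle has miss at least $c'\varepsilon^k$. Step 1 of Theorem 1 then gives $t\le t^*+O(1)$, so Lemma 4 applies. Lemma 4(a) and (5) give
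$$|\Phi(u,\theta)|e^{a_u(t)}\le C_0/c'\qquad(|\theta|\le\varepsilon).$$
Since $a_u(t-C)\le a_u(t)-\lambda C/2$, Lemma 4(b) applies at time $t-C$ for a large constant $C$. ∎

So with $k$ particles, a check with any padding below $3\delta$ accepts plans of arbitrary length, although none is robust beyond $t^*+O(1)$. With one more particle, checking a constant time ahead is sound.

**Accepting a fixed failure probability gains only constant time.** Let $\theta$ be uniform on $[-\varepsilon,\varepsilon]$ and fix $s\ge0$. For small $\varepsilon$, every plan survives until $t^*+s$ with probability at most $Ce^{-hs/k}$, where $C$ does not depend on $s$.

Indeed, by Lemmas 3 and 4, survival requires $|\Phi(u,\theta)|\le\beta:=C\varepsilon^ke^{-hs}$. By Lemma 5, some $j\le k$ has $|\partial_\theta^j\Phi|\ge c$ throughout $[-\varepsilon,\varepsilon]$. If $j=0$, no parameter survives. Otherwise, the van der Corput sublevel estimate [12] bounds the length of $\{|\Phi|\le\beta\}$ by $C\beta^{1/j}\le C\beta^{1/k}$. Dividing by $2\varepsilon$ gives the claim.

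## 7 Examples

**Scalar system.** Consider $\dot x=(1+\theta)x+u$ with $r=1$, $Q=[-2,2]$ and $0<|x_0|<1$. Both assumptions hold, with $\alpha_{u,\theta}=1+\theta$ and $h=1$. The miss is
$$\Phi(u,\theta)=x_0+\int_0^\infty e^{-(1+\theta)s}u_s\,ds.\tag{7}$$
With $P$ ranging over real polynomials, define
$$\rho_j=\min\Big\{\int_0^\infty|P(s)|e^{-s}ds:\ \deg P<j,\ P(0)=1\Big\}.$$

**Proposition 1 (Every integer occurs).** *The sequence $\rho_j$ is strictly decreasing, and $1/(2j)\le\rho_j\le2/j$. If $\rho_{k+1}<|x_0|<\rho_k$, then the bound $r=1$ is regular with order $k$, so*
$$T(\varepsilon,0)=k\log(1/\varepsilon)+O(1).$$

*Proof.* By (7), $J_j(u)=0$ means that $\int_0^\infty Pu\,e^{-s}ds=-x_0P(0)$ whenever $\deg P<j$. On this subspace of $L^1(e^{-s}ds)$, the functional $P\mapsto x_0P(0)$ has norm $|x_0|/\rho_j$. By the Hahn–Banach theorem, a solution $u\in\mathcal U_r$ exists exactly when $|x_0|\le r\rho_j$. This gives the order and regularity.

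Let $L_i$ be the Laguerre polynomials. They are orthonormal for the weight $e^{-s}$, with $L_i(0)=1$ and $|L_i(s)|\le e^{s/2}$ for $s\ge0$. With $N=\lceil j/2\rceil$, the polynomial $(N^{-1}\sum_{i<N}L_i)^2$ gives $\rho_j\le1/N\le2/j$.

For the lower bound, take
$$u_s=-2x_0e^{-s}\sum_{i<j}L_i(2s),\qquad\text{so that }|u_s|\le2j|x_0|.$$
The Laplace transform of $e^{-s}L_i(2s)$ at $1+\theta$ is $\theta^i/(2+\theta)^{i+1}$. Hence $\Phi=x_0\big(\theta/(2+\theta)\big)^j$, and $\rho_j\ge1/(2j)$.

Finally, suppose that $\rho_{j+1}=\rho_j$. A minimizer $P$ of degree below $j$ then also minimizes in degree at most $j$. So $\int_0^\infty\operatorname{sign}(P)P_1e^{-s}ds=0$ whenever $\deg P_1\le j$ and $P_1(0)=0$. Take $P_1=s\prod_i(s-s_i)$, where the $s_i$ are the positive points at which $P$ changes sign. The integrand has constant sign, a contradiction. ∎

Clearly $\rho_1=1$. Minimizing over $P=1-s/a$ gives $\rho_2=1-2e^{-a}=0.6266\ldots$, where $(1+a)e^{-a}=1/2$.

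**Set-only propagation.** The nodes defined in [1], and their particle implementation, keep $\theta$ fixed along a whole path. The propagation routine in the pseudocode, however, receives only the parent set, the input and the duration. A routine with only these arguments cannot tell which parameter produced which state, so it must pair every state with every parameter. We call this *set-only propagation*. Loss of dependence is a familiar source of conservatism [13], and here we can measure it.

**Proposition 2 (The cost of forgetting).** *In the scalar system with $\eta=0$ and small $\varepsilon$, use set-only propagation with edges of duration at most $|x_0|/16$. Then no collision-free branch lasts longer than $\log(1/\varepsilon)+O(1)$.*

*Proof.* In $Q$ we have $|\dot x|\le4$, so every trajectory stays within $|x_0|/2$ of $x_0$ until time $|x_0|/8$. Any longer branch has a node at some time $s\in[|x_0|/16,|x_0|/8]$.

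Let $x^\pm$ be the trajectories for $\theta=\pm\varepsilon$. Their difference satisfies $\dot d=(1+\varepsilon)d+2\varepsilon x^-$, so $|d_s|\ge\varepsilon x_0^2/16$. From this node, set-only propagation lets both states continue with $\theta=0$. The computed set at time $t\ge s$ therefore has diameter at least $\varepsilon x_0^2e^{t-s}/16$. This must not exceed $4$. ∎

Take $x_0$ as in Proposition 1 with $k\ge2$, and ask for survival until $\frac32\log(1/\varepsilon)$. For small $\varepsilon$, this task has a piecewise-constant solution with positive clearance. With the short edges of Proposition 2, set-only propagation never accepts one. Propagating the pairs $(x,\theta)$ removes the loss.

**Inverted pendulum.** Consider
$$\ddot\varphi=(1+\theta)^2\sin\varphi+u,\qquad|u|\le\tau,\qquad\varphi(0)=0,\quad\dot\varphi(0)=\tau v_0,$$
with $\rho_{k+1}<|v_0|<\rho_k$. Let the safe set be $\tau Q$, where $Q$ contains a sufficiently large ball. For each small enough $\tau$, Theorem 1 holds with this $k$ and with $h=1+O(\tau)$.

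To see this, rescale as in Appendix C, with $y=(\dot\varphi+\varphi)/\tau$ and $z=(\dot\varphi-\varphi)/\tau$. In the limit $\tau=0$, the combination $(1+\theta/2)y-(\theta/2)z$ obeys the scalar system. Hence $(1+\theta/2)\Phi$ equals (7) with $x_0=v_0$. The limit system thus has order $k$ at the scaled input bound $1$ and at some regular bound $r''<1$.

The Taylor coefficients of the miss change by $O(\tau)$, uniformly in $u$. So Lemma 5 still excludes order $k+1$, and Step 2 of Lemma 6 preserves order $k$ at the bound $r''$.

## 8 Conclusion

For the systems studied here, one integer measures the advantage of knowing that an uncertain quantity is constant. It multiplies the robust horizon, converts parameter errors into equivalent disturbances, and sets the number of particles needed for certification.

The nonlinear results are limited to one unstable direction, one parameter, regular input bounds, and safe sets that contain all the bounded solutions of Lemma 1. With several nonlinear unstable directions, a plan may trade one expansion rate against another. We do not know the law in that case.

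## A Proofs of Lemmas 1–3

**Lemma 1.** For bounded $v$, define
$$(\mathcal Gv)_t=\Big(-\int_t^\infty e^{\lambda(t-s)}v_y(s)\,ds,\ \int_0^te^{S(t-s)}v_z(s)\,ds\Big).$$
Then $\|\mathcal G\|\le1/\nu$. The bounded solutions with initial $z$-component $z_0$ are exactly the fixed points of
$$x\mapsto(0,e^{St}z_0)+\mathcal G\big(g(x,u,\theta)+w\big).$$
This map is a $1/4$-contraction on bounded continuous functions, which gives existence, uniqueness and the norm bound.

Substitution into $g$ is smooth for the supremum norms, with derivatives bounded on bounded sets. The implicit function theorem gives smoothness of $\bar x$. The derivative bounds are uniform because $\|(I-\mathcal G\,\partial_xg)^{-1}\|\le4/3$.

For (2), the difference $D$ of the two bounded solutions satisfies $D=\mathcal G(MD)-(\eta/\lambda,0)$ with $\|M\|\le\nu/4$. Thus $\|D\|_\infty\le4\eta/(3\lambda)$ and
$$|D_y(0)|\ge\eta/\lambda-\|D\|_\infty/4\ge2\eta/(3\lambda).\qquad∎$$

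**Lemma 2.** (a) Almost everywhere,
$$\tfrac{d}{dt}|d_y|\ge\lambda|d_y|-\tfrac\nu4\|d\|,\qquad\tfrac{d}{dt}|d_z|\le-\nu|d_z|+\tfrac\nu4\|d\|.$$
These inequalities give both rates. They also show that $|d_z|/|d_y|$ decreases whenever it lies in $[1,2]$, which gives invariance.

(b) The first component of the equation gives $\alpha_M=\lambda+M_{yy}+\ell M_{zy}$, so $|\alpha_M-\lambda|\le3\nu/8$. The second gives
$$\dot\ell=\ell(\lambda I-S)+H(\ell),\qquad H(\ell)=(M_{yy}+\ell M_{zy})\ell-\ell M_{zz}-M_{yz}.$$
Its bounded solutions are the fixed points of
$$\ell_t=-\int_t^\infty H(\ell_s)\,e^{(S-\lambda I)(s-t)}ds .$$
The exponential has norm at most $e^{-2\nu(s-t)}$. On $|\ell|\le1/2$, the map $H$ is bounded by $9\nu/16$ and has Lipschitz constant at most $3\nu/4$. So the integral operator maps this ball into the ball of radius $9/32$ and is a $3/8$-contraction. Smoothness follows as in Lemma 1, and the shift property follows from uniqueness.

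(c) Put $\chi=p_Md$. In $\mathcal K$ we have $\|d\|/2\le|\chi|\le3\|d\|/2$. Also
$$\dot\chi=\alpha_M\chi+p_M(M'-M)d,$$
and the last term is at most $3\|M'-M\||\chi|$ in absolute value. Integrate $\dot\chi/\chi$. ∎

**Lemma 3.** On $[0,t]$, the difference $D=\bar x^{u,0}(s+\cdot)-\bar x^{v,0}$ solves an equation of the form in Lemma 2, and $\|D\|\le2R$. At any time $\tau\in[0,t]$, either $D$ is in $\mathcal K$ and stays there until $t$, or it has been outside $\mathcal K$ since time $0$. Hence
$$\|D_\tau\|\le2R\big(e^{-\mu\tau}+e^{-\mu(t-\tau)}\big).$$
So $M=M_{u,0}(s+\cdot)$ and $M'=M_{v,0}$ differ by $O(1)$ in $L^1(0,t)$. Apply Lemma 2(c) to one solution $d$, first with the pair $(M,M')$ and then with $(M',M')$. Subtracting gives (3).

Let $a_*(t)=\inf_ua_u(t)$. Splitting and concatenating controls in (3) gives
$$|a_*(s+t)-a_*(s)-a_*(t)|\le C.$$
Thus $a_*+C$ is subadditive and $a_*-C$ is superadditive, and both are locally bounded. By Fekete's lemma, $h=\lim a_*(t)/t$ exists and $|a_*(t)-ht|\le C$. The range of $h$ follows from Lemma 2(b). ∎

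## B Proof of Theorem 2: Linear Systems

The set of values $j/\lambda_i$ is locally finite, so $\kappa(\delta)$ has the stated form. The function $\kappa$ is nonincreasing. It is therefore right-continuous at all but countably many $\delta$, and we fix such a $\delta$.

Let $\Pi_0=I-\sum_{i\ge1}\Pi_i$, and fix a small $\gamma>0$. Write $e^{tA}\Pi_i$ as a resolvent integral over small circles around eigenvalues of $A(0)$. For $\theta$ near $0$, this gives the following bounds on the matrix and on each of its $\theta$-derivatives:
$$e^{tA}\Pi_i=O(e^{\lambda_it+\gamma|t|})\quad(i\ge1,\ t\in\mathbb R),\qquad e^{tA}\Pi_0=O(e^{\gamma t})\quad(t\ge0).$$
So each $\Phi_i(u,\cdot)$ is smooth, with derivative bounds uniform in $u$. Its derivatives at $0$ are weak-$*$ continuous in $u$.

Variation of constants gives $x_t=\sum_{i\ge1}e^{tA}\Phi_i+\Psi_t$, where
$$\Psi_t=e^{tA}\Pi_0x_0+\int_0^te^{(t-s)A}\Pi_0Bu_s\,ds-\sum_{i\ge1}\int_t^\infty e^{(t-s)A}\Pi_iBu_s\,ds .$$
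Here $\partial_\theta\Psi_t=O(e^{\gamma t})$, and $\Pi_i\Psi_t=O(1)$ for $i\ge1$.

**Lower bound.** Let $0<c<\kappa(\delta)$. By right-continuity, there are $\delta'>\delta$ and a control $u$ whose nominal trajectory stays in $Q_{\delta'}$, with $k_i(u)>c\lambda_i$ for all $i$. Choose integers $j_i$ with $c\lambda_i<j_i\le k_i(u)$. For $\theta\in\varepsilon\Theta$ and $t\le c\log(1/\varepsilon)$,
$$\|x_t(\theta)-x_t(0)\|\le C\sum_i\varepsilon^{\,j_i-c(\lambda_i+\gamma)}+C\varepsilon^{1-c\gamma}.$$
For small $\gamma$, the right side tends to $0$. Hence $T_\delta(\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

**Upper bound.** Let $c>0$ and $\varepsilon_l\to0$, and suppose that $u^l$ is safe until $t_l=c\log(1/\varepsilon_l)$. Pass to a subsequence with weak-$*$ limit $u$. Trajectories converge on bounded time intervals, so the nominal trajectory of $u$ stays in the closed set $Q_\delta$ forever.

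On $\varepsilon_l\Theta$,
$$\Phi_i(u^l,\theta)=e^{-t_lA}\Pi_i(x_{t_l}-\Psi_{t_l})=O\big(\varepsilon_l^{\,c(\lambda_i-\gamma)}\big).$$
Take any integer $j$ with $0\le j<c\lambda_i$, and choose $\gamma$ so that $j<c(\lambda_i-\gamma)$. The degree-$j$ Taylor polynomial of $\Phi_i(u^l,\cdot)$ is then $o(\varepsilon_l^j)$ on $\varepsilon_l\Theta$.

Since $\Theta$ has interior, the supremum over $\Theta$ is a norm on polynomials of degree at most $j$. So all coefficients of this Taylor polynomial tend to $0$, and $k_i(u)\ge j+1$. It follows that $k_i(u)\ge c\lambda_i$ for every $i$, and therefore $\kappa(\delta)\ge c$. ∎

## C The Assumptions Hold near a Saddle

Let $f$ be smooth and affine in $u$, with $f(0,0,\theta)=0$. Denote its linearization there by $(A(\theta),B(\theta))$. Suppose that $A(0)$ has a simple eigenvalue $\lambda>0$ and that its other eigenvalues have negative real parts. Suppose also that the first input acts on the unstable mode, and that the continued eigenvalue satisfies $\lambda'(0)\ne0$. Reversing the sign of $\theta$ if needed, assume $\lambda'(0)>0$.

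Choose coordinates in which $A(0)=\operatorname{diag}(\lambda,S)$ has the form in Assumption 1. Rescale $z$ so that the first column of $B(0)$ has $|b_z|<|b_y|$.

Now measure states and inputs in units of $\tau$. The vector field becomes
$$\tau^{-1}f(\tau x,\tau u,\theta)=A(\theta)x+B(\theta)u+\tau E(x,u,\theta,\tau),$$
where $E$ is smooth, affine in $u$, and zero at $x=0$. In these units, fix $x_0$, $r$ and a compact set $Q$ containing a sufficiently large ball. Multiply $E$ by a smooth, compactly supported function of $x$ that equals $1$ on $Q$. This changes no trajectory before it leaves $Q$.

For small $\bar\theta$ and $\tau$, Assumptions 1 and 2(i) now hold. The proofs of Lemmas 1 and 2 apply with $\tau$ as an additional smooth parameter. At $\tau=0$ the linearization is constant in time, so $p_M$ is a left eigenvector of $A(\theta)$ and $\alpha_{u,\theta}=\lambda(\theta)$. Hence, uniformly in $u$ and $t$,
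$$\alpha_{u,0}=\lambda+O(\tau),\qquad\partial_\theta\alpha_{u,\theta}|_{\theta=0}=\lambda'(0)+O(\tau).$$
This proves Assumption 2(ii) for small $\tau$, and gives $h=\lambda+O(\tau)$.
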